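# The Exact Convergence Order of Penalty-Barrier Finite Elements for Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case order of convergence of the penalty-barrier finite element method of Neuenhofen and Kerrigan. Their theorem turns an approximation order $s>1/2$ into an order just below $s/2-1/4$ for the optimality gap and the feasibility residual. Under weaker assumptions, and for every $s>0$, we prove order $s$ on nested meshes. On general quasi-uniform meshes we prove order $\min\{s,2s/3+1/2\}$, with a factor $|\log h|^{1/3}$ at $s=3/2$. Matching lower bounds show that no choice of the penalty and barrier parameters does better. For real-analytic problems with a bounded solution we also remove the hypothesis on the quadrature error. With $n_x$ unknown functions and elements of degree $p$, sampling the penalty at $n_x(p+1)+3$ generic points per element retains the full order. In general $n_xp$ points do not suffice, and for $C^\infty$ data no fixed number does.

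## 1. Introduction

### 1.1. A Class of Dynamic Optimization Problems

On a bounded interval $\Omega=(t_0,t_E)$ we consider

$$
\begin{aligned}
\min_{x=(y,z)\in\mathcal X}\quad &F(x):=\int_\Omega f(\dot y,y,z,t)\,dt\\
\text{subject to}\quad &b(y(t_1),\dots,y(t_M))=0,\\
&c(\dot y,y,z,t)=0,\quad z\ge0\quad\text{a.e. in }\Omega,
\end{aligned}\tag{DOP}
$$

where $\mathcal X=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z}$ and $t_1,\dots,t_M\in\overline\Omega$. This format admits state constraints, singular arcs and differential-algebraic equations of any index. We write $x^\star$ for a global minimizer and $F^\star:=F(x^\star)$.

The Penalty-Barrier Finite Element method (PBF) of Neuenhofen and Kerrigan [1] minimizes

$$
\Phi(x):=F(x)+\frac1{2\omega}r(x)+\tau\Gamma(x)
$$

over piecewise polynomials on a mesh of size $h$, where

$$
r(x):=\int_\Omega|c(\dot y,y,z,t)|^2dt+|b(y(t_1),\dots,y(t_M))|^2,\qquad
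\Gamma(x):=-\sum_{j=1}^{n_z}\int_\Omega\log z_j\,dt .
$$

A numerical solution $x_h$ is judged by its *optimality gap* and *feasibility residual*,

$$
g_{\rm opt}:=\max\{0,F(x_h)-F^\star\},\qquad r_{\rm feas}:=r(x_h).
$$

The main result of that paper, [1, Thm 3], assumes that the minimizers of $\Phi$ over $\mathcal X$ can be approximated to an order $s=\ell+1/2>1/2$. It bounds both quantities by $\mathcal O(h^{(1-\zeta)\ell/2})$, where $\zeta>0$ is arbitrarily small.

### 1.2. Contributions

Define

$$
\mathcal E(h):=\begin{cases}
h^s&\text{if }s<3/2\text{ or the meshes are nested},\\
h^{3/2}|\log h|^{1/3}&\text{otherwise, if }s=3/2,\\
h^{2s/3+1/2}&\text{otherwise, if }s>3/2.
\end{cases}\tag{1.1}
$$

We prove the following.

- With suitable $\omega,\tau$, the unchanged method satisfies $g_{\rm opt}+r_{\rm feas}=\mathcal O(\mathcal E(h))$ (Theorem 2).
- Only $x^\star$ has to be approximable, and any $s>0$ is allowed. This includes $s=1/2$, the order of a bang-bang control whose jumps are not resolved by the mesh. Our assumptions follow from those of [1] (Proposition 2).
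- Each line of (1.1), including the logarithm, is optimal in the worst case. This holds for every choice of $\omega,\tau$, even under the stronger assumptions of [1] (Theorem 4).
- For analytic $f,c$, the order survives quadrature with a number of points per element that is independent of $h$, $f$ and $c$ (Theorem 3). Here the unknowns are confined to a box, and a non-polynomial objective contributes one extra residual.

**Table 1.** Orders of convergence of $g_{\rm opt}$ and $r_{\rm feas}$.

| Result | Approximability assumed for | Range | Order |
|---|---|---|---|
| [1, Thm 3], [3, Thm 11-3.6] | minimizers of $\Phi$ | $s>1/2$ | below $s/2-1/4$ |
| Theorem 2, nested meshes | $x^\star$ | $s>0$ | $s$ |
| Theorem 2, general meshes | $x^\star$ | $s>0$ | $\min\{s,2s/3+1/2\}$, with a logarithm at $s=3/2$ |

### 1.3. Motivation from the Positivity Constraint

The analysis in [1] loses order in two places. First, it uses a Lipschitz bound for $r$, although $r$ vanishes quadratically at feasible points. This is easily repaired. Second, it obtains positivity of the best approximation from an inverse inequality, which forces $\omega$ and $\tau$ to be large.

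Repairing the second loss raises a question in approximation theory. If a nonnegative function is approximable to order $s$ in $L^2$, to what order is it approximable by *nonnegative* finite elements? The answer is (1.1). An estimate on a single mesh gives only order $2s/3$. We gain the rest by showing that a steep slope at a negative minimum must be paid for by approximation error on coarser meshes, and that each coarse element pays only a bounded number of times.

### 1.4. Literature on Integral Penalty Methods

Integral penalties go back to Courant [4] and, in optimal control, to Balakrishnan [5]; see also Hager [6]. Unlike high-order results for collocation, such as [7], the theorem in [1] needs neither coercivity nor multipliers. It is summarized in [2] and reproduced in the thesis [3].

Part V of that thesis treats a related quadrature penalty method, which tolerates a residual in the inequality constraints. The idea of assuming approximability of the exact minimizer appears there. A consistency order of the quadrature is a hypothesis in both [1, Sect. 3.7] and [3, Sect. 12-2]. Quadrature also enters as an additive error in the recent analysis [8] of residual minimization for transport control. We know of no earlier lower bound for PBF.

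### 1.5. Literature on Positive Approximation and Sampling

Positive spline approximation in $L^p$ has been estimated through moduli of smoothness, and a loss of order is known to occur [9, 10]. We need an estimate in terms of approximability on a given family of meshes, which may be adapted to the solution. Our proof uses telescoping over scales, as in the classical inverse theorems [11].

Counting dimensions to show that generic samples determine an analytic family is an idea of Sontag [12]. Recent developments include analytic inverse problems [13] and stable sampling of $\tanh$ networks [14]. Lemma 4 combines this count with a factorization by resolution of singularities that Watanabe uses in statistical learning [15]. Neither device is ours.

### 1.6. Notation

Let $n_x:=n_y+n_z$ and $\mathcal X^+:=\{x\in\mathcal X:z\ge0\}$. For $x=(y,z)$ put $x^\tau:=(y,z+\tau\mathbf 1)$ and $f[x](t):=f(\dot y(t),y(t),z(t),t)$, and define $c[x]$ likewise.

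A mesh $\mathcal T_h$ partitions $\Omega$ into intervals $T$ with $\vartheta h\le|T|\le h$, where $\vartheta\in(0,1]$ is fixed. The sizes $h$ range over a set $\mathcal H\subset(0,|\Omega|]$ that meets $[\kappa H,H]$ for every $H\in(0,|\Omega|]$, where $\kappa\in(0,1)$ is fixed. The meshes are *nested* if $\mathcal T_H$ refines $\mathcal T_h$ whenever $H<h$.

Fix $p\ge1$, and let $\mathcal P_p(\mathcal T_h)$ be the possibly discontinuous piecewise polynomials of degree at most $p$. The finite element space of [1] is $\mathcal X_{h,p}:=\mathcal X\cap\mathcal P_p(\mathcal T_h)^{n_x}$. We put $\mathcal X^+_{h,p}:=\mathcal X_{h,p}\cap\mathcal X^+$. Polynomials $q$ of degree at most $p$ satisfy [1, App. B]

$$
\|q\|_{L^\infty(T)}\le(p+1)|T|^{-1/2}\|q\|_{L^2(T)}.\tag{1.2}
$$

Constants $C$ depend only on $s,p,\vartheta,\kappa,|\Omega|,M$, the dimensions and the number $A$ below. In Section 3.6 and the appendices they may also depend on $f$, $c$, the box and the quadrature rules.

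### 1.7. Assumptions

For some $A\ge2$ and $s>0$ we assume:

- **(B.1)** There is a global minimizer $x^\star$ with $\|x^\star\|_{\mathcal X}\le A$, $|F^\star|\le A$, and $\operatorname{dist}_{\mathcal X}(x^\star,\mathcal X_{h,p})\le Ah^s$ for all $h\in\mathcal H$.
- **(B.2)** $f,c,b$ are measurable in $t$ and $A$-Lipschitz in their other arguments.
- **(B.3)** $F\ge-A$ and $\Gamma\ge-A(1+|F|+r)$ on $\mathcal X^+$.

The last inequality prevents the barrier from driving $z$ to infinity. It is automatic if $z$ is confined to a box.

For comparison, the assumptions of [1] are:

- **(A.1)** A global minimizer exists.
- **(A.2)** On $\mathcal X^+$, $F$ is bounded below and $b,c$ are bounded.
- **(A.3)** The data are Lipschitz, as in (B.2).
- **(A.4)** The minimizers $x^\star_{\omega,\tau}$ of $\Phi$ over $\mathcal X^+$, for $0\le\tau\le\omega<1$, are bounded in $\mathcal X$, and their $z$-components are bounded in $L^\infty$.
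- **(A.5)** $\operatorname{dist}_{\mathcal X}(x^\star_{\omega,\tau},\mathcal X_{h,p})=\mathcal O(h^s)$ for $\tau>0$.

We read (A.4) and (A.5) with constants independent of $\omega,\tau$, since [1] afterwards lets both parameters depend on $h$. That paper also requires $s>1/2$.

### 1.8. Outline

Section 2 relates values of $\Phi$ to the two error measures. Section 3 proves the upper bounds, first with exact integrals and then with quadrature. Section 4 proves the lower bounds, and Section 5 concludes. Two proofs concerning quadrature are in the appendices.

## 2. The Unconstrained Problem

Unless stated otherwise, $0<\tau\le\omega\le1/(2A)$.

### 2.1. Penalty-Barrier Form

The next two results do not use the approximability of $x^\star$.

**Lemma 1 (Growth near a Minimizer).** *Let $x\in\mathcal X^+$ and $d:=\|x-x^\star\|_{\mathcal X}$. Then $|F(x)-F^\star|\le Cd$, $r(x)\le Cd^2$, and*

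$$
\Phi(x^\tau)\le F^\star+C\big(d+d^2/\omega+\tau|\log\tau|\big).
$$

*Proof.* Both $c$ and $b$ vanish at $x^\star$. The first two bounds therefore follow from (B.2) and the embedding $H^1(\Omega)\subset C^0(\overline\Omega)$. Apply them to $x^\tau$, which is within $d+C\tau$ of $x^\star$. Then use $\tau^2/\omega\le\tau$ and $\Gamma(x^\tau)\le n_z|\Omega||\log\tau|$. ∎

**Proposition 1 (Penalty-Barrier Bound).** *If $x\in\mathcal X^+$ and $\Phi(x)\le F^\star+\Delta$ with $\Delta\ge0$, then*

$$
F(x)-F^\star\le C(\Delta+\tau),\qquad r(x)\le C\omega(1+\Delta).
$$

*Proof.* We have $|F(x)|\le F(x)-F^\star+3A$. Inserting (B.3) into $\Phi$ gives

$$
(1-A\tau)\big(F(x)-F^\star\big)+\Big(\frac1{2\omega}-A\tau\Big)r(x)\le\Delta+4A^2\tau.\tag{2.1}
$$

The first coefficient lies in $[1/2,1]$, and the second is at least $1/(4\omega)$. The claims follow from $r(x)\ge0$ and $F(x)-F^\star\ge-2A$, respectively. ∎

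### 2.2. Relation between the Assumptions

**Proposition 2 (Weaker Assumptions).** *(A.1)–(A.5) imply (B.1)–(B.3) with the same $s$.*

*Proof.* (B.2) is (A.3). Since $x^\star_{1/2,1/2}$ exists, $F+r+\Gamma/2$ is bounded below on $\mathcal X^+$. Together with (A.2), this gives (B.3).

Let $x_n:=x^\star_{1/n,1/n}$ with $n$ large. Lemma 1 with $d=0$ gives $\Phi(x_n)\le F^\star+Cn^{-1}\log n$. By Proposition 1, $r(x_n)\to0$ and $\limsup F(x_n)\le F^\star$.

The sequence is bounded, and for every $h$ it lies within $Ch^s$ of the finite-dimensional space $\mathcal X_{h,p}$. It is thus totally bounded and has a limit point in $\mathcal X^+$. By continuity of $F$, $r$ and the distance function, this point is a global minimizer satisfying (B.1). ∎

## 3. Finite Element Method

### 3.1. Discrete Penalty-Barrier Problem

We call $x_h\in\mathcal X^+_{h,p}$ an *$\epsilon$-solution* if

$$
\Phi(x_h)\le\Phi(x)+\epsilon\qquad\text{for all }x\in\mathcal X_{h,p}\text{ with }z\ge\tau\mathbf1 .
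$$

This includes the $\epsilon$-optimal points of $\Phi$ over $\mathcal X^+_{h,p}$. It also includes those of the discrete problem in [1], whose lower bound on $z$ is smaller than $\tau$.

### 3.2. Stability

Let $w$ be a component of $z^\star$ or of $\dot y^\star$. For a mesh element $S$, let $q_S$ be the $L^2(S)$-projection of $w$ onto polynomials of degree at most $p$ or $p-1$, respectively. We regard $q_S$ as a polynomial on $\mathbb R$ and put $e_S:=\|w-q_S\|_{L^2(S)}$.

We arrange coarser meshes into a tree, even if they are not nested. Let $\Lambda:=4/\vartheta$ and $h_0:=h$. As long as $\Lambda h_j/\kappa\le|\Omega|$, choose

$$
h_{j+1}\in\mathcal H\cap[\Lambda h_j,\Lambda h_j/\kappa].
$$

Let $h_{K-1}$ be the last size obtained, and put $\mathcal L_j:=\mathcal T_{h_j}$ for $j<K$. Add the root level $\mathcal L_K:=\{\Omega\}$, on which we set $h_K:=\Lambda h_{K-1}$, $q_\Omega:=0$ and $e_\Omega:=\|w\|_{L^2(\Omega)}$. Since $h_K>\kappa|\Omega|$, (B.1) gives

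$$
\Big(\sum_{S\in\mathcal L_j}e_S^2\Big)^{1/2}\le Ch_j^s,\qquad0\le j\le K.\tag{3.1}
$$

For $S\in\mathcal L_j$ with $j<K$, fix a *parent* $S'\in\mathcal L_{j+1}$ whose closure contains the midpoint of $S$. The parent is at least as long as $S$, so it contains half of $S$.

Let $\widehat S$ be the closed $h_j$-neighbourhood of $S$, and write $|q|_S:=\max_{\widehat S}|q|$. Since $S$ lies within $h_j/2$ of $S'$ and the sizes grow by a factor of at least 4, we have:

- $\widehat S\subset\widehat{S'}$;
- every descendant of an element of $\mathcal L_k$ lies within $h_{k-1}$ of it;
- an element of $\mathcal L_k$ has at most $Ch_k/h_j$ descendants in $\mathcal L_j$.

On $S\cap S'$ the $L^2$-norm of $q_S-q_{S'}$ is at most $e_S+e_{S'}$. Scaling and the equivalence of norms on polynomials give

$$
|(q_S-q_{S'})^{(i)}|_S\le Ch_j^{-i-1/2}(e_S+e_{S'}),\qquad i\ge0.
$$

Summing along a chain of ancestors $S_j,\dots,S_k$, with $S_l\in\mathcal L_l$, yields

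$$
|(q_{S_j}-q_{S_k})^{(i)}|_{S_j}\le C\sum_{l=j}^kh_l^{-i-1/2}e_{S_l}.\tag{3.2}
$$

**Lemma 2 (Derivative Bounds).** *For $i\ge0$, $2\le\rho<\infty$ and $0\le j\le K$,*

$$
\Big(\sum_{S\in\mathcal L_j}h_j|q_S^{(i)}|_S^\rho\Big)^{1/\rho}\le C\sum_{l=j}^Kh_l^{\,s-i-1/2+1/\rho}.
$$

*Proof.* Use (3.2) with $k=K$ and Minkowski's inequality. Writing $S_l$ for the ancestor of $S$ in $\mathcal L_l$, the count of descendants and (3.1) give

$$
\sum_{S\in\mathcal L_j}h_je_{S_l}^\rho\le Ch_l\sum_{U\in\mathcal L_l}e_U^\rho\le Ch_l\,(Ch_l^{s})^\rho .\qquad∎
$$

For large $s$, Lemma 2 bounds the sum of all squared slopes on $\mathcal T_h$ by $Ch^{-1}$. The next lemma removes the factor $h^{-1}$ when we sum only over elements on which positivity fails.

**Lemma 3 (Slopes at Negative Minima).** *Let $w\ge0$ and $\mathcal N:=\{T\in\mathcal T_h:\min_{\overline T}q_T<0\}$. Then*

$$
\Big(\sum_{T\in\mathcal N}\|q_T'\|_{L^\infty(T)}^2\Big)^{1/2}\le CB,\qquad B:=\sum_{l=0}^Kh_l^{s-3/2}.
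$$

*Proof.* For $S\in\mathcal L_j$ put $\gamma_S:=h_j^{-3/2}e_S+h_j|q_S''|_S$. By (3.1) and Lemma 2 with $i=\rho=2$,

$$
\sum_{j=0}^K\Big(\sum_{S\in\mathcal L_j}\gamma_S^2\Big)^{1/2}\le CB+C\sum_{j=0}^Kh_j^{1/2}\sum_{l=j}^Kh_l^{s-2}\le CB.\tag{3.3}
$$

For $T\in\mathcal N$, let $t$ be a minimum point of $q_T$ on $\overline T$. Then $\|q_T'\|_{L^\infty(T)}\le|q_T'(t)|+\gamma_T$. If $t$ is interior, then $q_T'(t)=0$. By symmetry it remains to treat those $T$ for which $t=\inf T$, so that $q_T(t)<0\le q_T'(t)$.

Let $T=T_0,T_1,\dots,T_K$ be the ancestors of $T$. Let $k=k(T)\ge1$ be the first index such that $T_{k-1}$ is not the leftmost child of $T_k$. If there is none, put $k=K$. We claim that

$$
q_T'(t)\le C\Sigma,\qquad\Sigma:=\sum_{j=0}^{k}\gamma_{T_j}.\tag{3.4}
$$

Write $q:=q_{T_k}$. From (3.2) and $q_T(t)<0$,

$$
q_T'(t)\le q'(t)+C\Sigma,\qquad q(t)\le Ch_k\Sigma.
$$

If $k=K$, then $q=0$ and (3.4) follows. Otherwise $T_{k-1}$ has a sibling on its left, whose midpoint lies in $\overline{T_k}$. Hence

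$$
\inf T_{k-1}\ge\inf T_k+\vartheta h_{k-1}/2 .
$$

Moreover $t\ge\inf T_{k-1}-\vartheta h_{k-1}/4$. This is trivial for $k=1$, and for $k\ge2$ it follows from $h_{k-2}\le\vartheta h_{k-1}/4$. Consequently every $\xi$ in

$$
J:=(\inf T_k,\ \inf T_k+\vartheta h_{k-1}/8)\subset T_k
$$

satisfies $h_k/C\le t-\xi\le2h_k$. Since $w\ge0$, some $\xi\in J$ has $q(\xi)\ge-|J|^{-1/2}e_{T_k}$. Taylor's formula on $[\xi,t]\subset\widehat{T_k}$ now gives

$$
q'(t)\le\frac{q(t)-q(\xi)}{t-\xi}+\frac{t-\xi}2|q''|_{T_k}\le C\Sigma .
$$

This proves (3.4).

Finally, fix $j\ge1$. If $k(T)\ge j$, then $T$ is recovered from $T_{j-1}$ by repeatedly taking the leftmost child. Each element has at most $C$ children. So the map $T\mapsto T_j$ is at most $C$-to-one on $\{T:k(T)\ge j\}$. Minkowski's inequality applied to (3.4), followed by (3.3), proves the lemma. ∎

### 3.3. Interpolation Error

We define a comparison function $\tilde x_h=(\tilde y,\tilde z)\in\mathcal X^+_{h,p}$ componentwise on each $T\in\mathcal T_h$. For a component $w$ of $\dot y^\star$, the corresponding component of $\dot{\tilde y}$ is $q_T$, and $\tilde y(t_0):=y^\star(t_0)$. For a component $w$ of $z^\star$, the corresponding component of $\tilde z$ is

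$$
q_T+\lambda_T,\qquad\lambda_T:=\max\{0,-\min_{\overline T}q_T\}.
$$

**Proposition 3 (Nonnegative Approximation).** *For $h\le1/2$ we have $\|\tilde x_h-x^\star\|_{\mathcal X}\le C\mathcal E(h)$.*

*Proof.* Without the constants $\lambda_T$ the error is at most $Ch^s$. It suffices to show that $\sum_T|T|\lambda_T^2\le C\mathcal E(h)^2$ for each component $w$ of $z^\star$.

Let $T\in\mathcal N$ and $a_T:=\|q_T'\|_{L^\infty(T)}$. Then $q_T\le-\lambda_T/2$ on a subinterval of length $\min\{|T|,\lambda_T/(2a_T)\}$. As $w\ge0$,

$$
e_T^2\ge\frac{\lambda_T^2}4\min\Big\{|T|,\frac{\lambda_T}{2a_T}\Big\},
\qquad\text{so}\qquad
\lambda_T^2\le\frac{4e_T^2}{|T|}+4e_T^{4/3}a_T^{2/3}.
$$

Hölder's inequality, (3.1) and Lemma 3 give

$$
\sum_T|T|\lambda_T^2\le Ch^{2s}+Ch^{1+4s/3}B^{2/3}.
$$

For $s<3/2$, $s=3/2$ and $s>3/2$, the sum $B$ is at most $Ch^{s-3/2}$, $C|\log h|$ and $C$, respectively. This proves the claim for general meshes.

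Now let the meshes be nested and $s\ge3/2$. Choose $H_0:=h$ and $H_{k+1}\in\mathcal H\cap[\kappa H_k/2,H_k/2]$. Let $w_k$ be the projection of $w$ onto $\mathcal P_p(\mathcal T_{H_k})$. Then $w_{k+1}-w_k\in\mathcal P_p(\mathcal T_{H_{k+1}})$, and (1.2) gives

$$
\lambda_T\le\|w-w_0\|_{L^\infty(T)}\le C\sum_{k\ge0}H_k^{-1/2}\|w_{k+1}-w_k\|_{L^2(T)}.
$$

Therefore $(\sum_T|T|\lambda_T^2)^{1/2}\le Ch^{1/2}\sum_kH_k^{s-1/2}\le Ch^s$. ∎

### 3.4. Optimality

**Theorem 1 (Error Bound by Best Approximation).** *Let $d_h:=\operatorname{dist}_{\mathcal X}(x^\star,\mathcal X^+_{h,p})$ and*

$$
\Delta:=d_h+d_h^2/\omega+\tau|\log\tau|+\epsilon .
$$

*Every $\epsilon$-solution satisfies $g_{\rm opt}\le C\Delta$ and $r_{\rm feas}\le C\omega(1+\Delta)$.*

*Proof.* Let $x\in\mathcal X^+_{h,p}$ attain $d_h$. By Lemma 1, $\Phi(x_h)\le\Phi(x^\tau)+\epsilon\le F^\star+C\Delta$. Apply Proposition 1. ∎

### 3.5. Convergence

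We choose

$$
\omega=\mathcal E(h),\qquad0<\tau\le\omega^2,\qquad0\le\epsilon\le\omega.\tag{3.5}
$$

**Theorem 2 (Order of Convergence).** *Assume (B.1)–(B.3) and (3.5). For all sufficiently small $h\in\mathcal H$, every $\epsilon$-solution satisfies*

$$
g_{\rm opt}+r_{\rm feas}\le C\,\mathcal E(h).
$$

*Proof.* Proposition 3 gives $d_h\le C\omega$, and $\tau|\log\tau|\le\sqrt\tau\le\omega$. Hence $\Delta\le C\omega$ in Theorem 1. ∎

In the notation of [1], the order $(1-\zeta)\ell/2$ becomes $\ell+1/2$ on nested meshes. On general meshes it becomes $\min\{\ell+1/2,(4\ell+5)/6\}$, with a logarithm at $\ell=1$.

**Remark 1.** The same proofs give three variants.

1. If $y^\star\in H^{p+1}$ and $z^\star\in H^p$, the Bramble–Hilbert lemma gives $\lambda_T\le Ch^{p-1/2}\|w^{(p)}\|_{L^2(T)}$. Then $\omega=h^p$ yields order $p$ on all quasi-uniform meshes.
2. If $f,c,b$ are only Hölder continuous with exponent $\alpha\in(0,1)$, the first two bounds of Lemma 1 hold with $d^\alpha$ in place of $d$. Then $\omega=\mathcal E(h)^\alpha$ yields the bound $C\mathcal E(h)^\alpha$.
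3. If $F\ge F^\star-A\sqrt r$ on $\mathcal X^+$, then (2.1) gives $r_{\rm feas}/(4\omega)\le C\omega+A\sqrt{r_{\rm feas}}$. Hence $r_{\rm feas}\le C\mathcal E(h)^2$ and $|F(x_h)-F^\star|\le C\mathcal E(h)$.

### 3.6. Numerical Quadrature

Fix nodes $\sigma_1,\dots,\sigma_{n_q}\in[0,1]$ and weights $\alpha_j>0$. With $t_T:=\inf T$, put

$$
Q_h(u):=\sum_{T\in\mathcal T_h}|T|\sum_{j=1}^{n_q}\alpha_j\,u|_T(t_T+\sigma_j|T|).
$$

Let $r_h$ be $r$ with its integral replaced by $Q_h$.

In [1] it is assumed that quadrature changes $\Phi$ by $\mathcal O(h^q/\omega)$, with $q>0$, uniformly over the admissible finite element functions. This can fail for every fixed rule, even for the constraint $c=\sin(\pi z)$ discussed there. Take $f=0$, and on each element let $z=1+\lambda\sigma$ in the local coordinate $\sigma\in[0,1]$. Then $r_h-r$ does not depend on $h$. If it vanished for all $\lambda\in[0,1]$, expansion in $\lambda$ would show that the rule is exact for all $\sigma^{2k}$ with $k\ge1$. But it is not exact for $\sigma^2\prod_j(\sigma^2-\sigma_j^2)^2$.

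We do not need the quadrature error to tend to zero. It is enough that $r_h$ and $r$ agree up to a constant factor, because such a factor only rescales $\omega$.

**Lemma 4 (Stable Sampling).** *Let $\mathcal K\subset\mathbb R^D$ be compact, and let $\phi$ be a vector-valued real-analytic function near $\mathcal K\times[0,1]$. Let $n\ge D+1$. For every $(\sigma_1,\dots,\sigma_n)\in[0,1]^n$ outside a closed null set there is $C$ such that, for all $a\in\mathcal K$,*

$$
\|\phi(a,\cdot)\|_{L^\infty(0,1)}\le C\min\Big\{\|\phi(a,\cdot)\|_{L^2(0,1)},\ \max_j|\phi(a,\sigma_j)|\Big\}.
$$

*The same holds for every set of nodes that is sufficiently dense in $[0,1]$, depending on $\phi$ and $\mathcal K$.*

The proof is in Appendix A.

Suppose now that $\dot y^\star$ and $z^\star$ are essentially bounded. Choose

$$
R\ge2(p+1)\|(\dot y^\star,y^\star,z^\star)\|_{L^\infty}+1,\qquad\mathcal B:=[-R,R]^{2n_y}\times[0,R]^{n_z}.
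$$

Let $\mathcal X^R_{h,p}$ consist of those $x\in\mathcal X_{h,p}$ for which $(\dot y,y,z)$ takes values in $\mathcal B$. By (1.2), both $\|q_T\|_{L^\infty(T)}$ and $\lambda_T$ are at most $(p+1)\|w\|_{L^\infty}$. Also $\|\tilde y-y^\star\|_{L^\infty}\le Ch^s$. Hence $\tilde x_h^\tau\in\mathcal X^R_{h,p}$ for small $h$.

For the objective, let $I_h$ be elementwise polynomial interpolation at a fixed number $n_g>s$ of Gauss points. Define

$$
F_h(x):=\int_\Omega I_hf[x]\,dt,\qquad
r^f(x):=\int_\Omega|f[x]-I_hf[x]|^2dt,\qquad
r_h^f(x):=Q_h\big(|f[x]-I_hf[x]|^2\big).
$$

Thus $F_h$ is Gauss quadrature. The discrete functional is

$$
\Phi_h:=F_h+\frac1{2\omega}\big(r_h+r_h^f\big)+\tau\Gamma .
$$

It evaluates $f$ and $c$ at a fixed number of points per element. As in [1], $\Gamma$ is integrated exactly and bounds are imposed on whole elements. Neither operation involves $f$, $c$ or $b$.

**Theorem 3 (Order of Convergence with Quadrature).** *Assume (B.1) with $\dot y^\star,z^\star\in L^\infty$. Let $b$ be Lipschitz, and let $f,c$ be real-analytic near $\mathcal B\times\overline\Omega$. Suppose that*

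$$
n_q\ge n_x(p+1)+3 .
$$

*There is a closed null set in $[0,1]^{n_q}$, independent of the meshes, such that the following holds for all nodes outside it and all positive weights. If (3.5) holds and $h\in\mathcal H$ is sufficiently small, then every $\epsilon$-optimal point $x_h$ of $\Phi_h$ over $\mathcal X^R_{h,p}$ satisfies*

$$
g_{\rm opt}+r_{\rm feas}\le C\,\mathcal E(h).
$$

*Both errors are measured with exact integrals.*

*Proof.* On an element $T$, write $\dot y=P_y(\sigma)$ and $z=P_z(\sigma)$ in the local coordinate, so that $y=y(t_T)+|T|\int_0^\sigma P_y$. The element and the restriction of $x$ to it are described by

$$
a=(t_T,|T|,y(t_T),P_y,P_z)\in\mathbb R^D,\qquad D=n_x(p+1)+2 .
$$

Let $\mathcal K$ be the set of all $a$ with $t_0\le t_T\le t_T+|T|\le t_E$ and $(P_y,y,P_z)\in\mathcal B$ on $[0,1]$. We allow $|T|=0$, so $\mathcal K$ is compact and independent of the mesh.

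Both $c[x]$ and $f[x]-I_hf[x]$ are analytic functions of $(a,\sigma)$ near $\mathcal K\times[0,1]$. Apply Lemma 4 to each, and sum over the elements. This gives $C_1\ge1$ such that

$$
C_1^{-1}r\le r_h\le C_1r,\qquad C_1^{-1}r^f\le r^f_h\le C_1r^f\qquad\text{on }\mathcal X^R_{h,p}.\tag{3.6}
$$

By the Cauchy–Schwarz and Young inequalities,

$$
|F-F_h|\le(|\Omega|r^f)^{1/2}\le\frac{r_h^f}{2\omega}+C\omega.\tag{3.7}
$$

The functions $f,c$ are Lipschitz on $\mathcal B\times\overline\Omega$. Lemma 1 and Proposition 3 therefore give $F(\tilde x_h^\tau)\le F^\star+C\omega$ and $r(\tilde x_h^\tau)\le C\omega^2$. Also $\tau\Gamma(\tilde x_h^\tau)\le C\omega$. Appendix B shows that

$$
r^f(\tilde x_h^\tau)\le Ch^{2s}\le C\omega^2.\tag{3.8}
$$

Combining these bounds with (3.6) and (3.7),

$$
F(x_h)+\frac{r(x_h)}{2C_1\omega}+\tau\Gamma(x_h)\le\Phi_h(x_h)+C\omega\le\Phi_h(\tilde x_h^\tau)+C\omega\le F^\star+C\omega .
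$$

Proposition 1 uses (B.3) only at the point considered, and $F,\Gamma$ are bounded below on the box. Applying it with $C_1\omega$ in place of $\omega$ finishes the proof. ∎

**Remark 2.** If the Gauss rule integrates $f[x]$ exactly, then $r^f_h$ may be omitted, and $\Phi_h$ has the form used in [1]. This covers polynomial objectives when $n_g$ is large enough. By the last part of Lemma 4, Gauss–Legendre nodes are also admissible for $Q_h$. Their required number may depend on the problem, but not on $h$.

## 4. Worst-Case Examples

### 4.1. Functions with Poor Nonnegative Approximation

**Lemma 5 (Sharpness of Proposition 3).** *In each case of (1.1) there are a family of meshes of $\Omega=(0,1)$ and a function $0\le w\le1/2$ such that:*

1. *$\operatorname{dist}_{L^2}(w,\mathcal P_p(\mathcal T_h))\le Ch^s$ for all $h\in\mathcal H$;*
2. *for small $h$, every nonnegative $v\in\mathcal P_p(\mathcal T_h)$ has $\|v-w\|_{L^2}\ge\mathcal E(h)/C$.*

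*Proof.* For the first line of (1.1), take the uniform dyadic meshes. Choose $\psi\ne0$ that is a polynomial of degree at most $p$ on each half of $(0,1)$ and is orthogonal to all polynomials of degree at most $p$; compare [17]. Extend it periodically and put

$$
w(t):=\frac14+\beta\sum_{k\ge0}2^{-ks}\psi(2^kt)
$$

with small $\beta>0$. The terms of the series are mutually orthogonal. For $h=2^{-n}$, those with $k<n$ belong to $\mathcal P_p(\mathcal T_h)$ and the others are orthogonal to it. The distance is thus a positive constant times $h^s$, which gives both claims.

For the other two lines, put $u:=\max\{0,t-1/2\}$ and $H:=2^{-k}$ with $k\ge2$. Choose

$$
\begin{array}{llll}
s>3/2:&w:=u,&L:=1,&\delta:=\tfrac12H^{2s/3},\\[2pt]
s=3/2:&w:=u\log(1/u),&L:=|\log H|,&\delta:=\tfrac12HL^{-2/3}.
\end{array}
$$

In the uniform mesh of width $H$, move the node $1/2$ to $1/2-\delta$. Since $\delta\le H/2$, these meshes are quasi-uniform with $h=H+\delta$.

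On $T=(1/2-\delta,1/2+H)$ let $q(t):=L(t-1/2)$. To the left of $1/2$, its $L^2$-distance from $w$ is at most $L\delta^{3/2}\le H^s$. To the right, $w-q$ equals $0$ or $u\log(H/u)$, respectively. Hence $\|w-q\|_{L^2(T)}\le CH^s$.

If $s>3/2$, then $w$ is affine on every other element. If $s=3/2$, then $w=0$ to the left of $T$, and $|w''|\le1/(jH)$ on the $j$th element to its right. Linear interpolation has $L^2$-error at most $H^{3/2}/j$ there. Summing squares proves claim 1.

If $v\ge0$, then $v-q\ge L\delta$ at the left end of $T$. By (1.2),

$$
\|v-w\|_{L^2(T)}\ge\frac{L\delta\sqrt H}{p+1}-CH^s .
$$

In both cases $L\delta\sqrt H$ is comparable to $\mathcal E(h)$, and $H^s=o(\mathcal E(h))$. This proves claim 2. ∎

### 4.2. A Problem with Three Branches

We now turn this approximation error into an error of PBF, whatever the parameters.

**Theorem 4 (Optimality of the Order).** *Fix $s>0$, $p\ge1$ and a case of (1.1), and take the meshes of Lemma 5. For every sufficiently small $h\in\mathcal H$ there is an instance of (DOP) with $n_y=n_z=1$ such that:*

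1. *(A.1)–(A.5) hold for the whole mesh family, with constants independent of the chosen $h$;*
2. *for all $\omega,\tau\in(0,1)$ and $\epsilon\le\mathcal E(h)/C$, every $\epsilon$-solution on $\mathcal T_h$ has*
$$
\max\{g_{\rm opt},r_{\rm feas}\}\ge\mathcal E(h)/C .
$$

*Proof.* Let $d$ be the $L^2$-distance from the function $w$ of Lemma 5 to the nonnegative functions in $\mathcal P_p(\mathcal T_h)$. Then $\mathcal E(h)/C\le d\le1/2$. Put

$$
z^\star:=w+d/2,\qquad\mu:=d/(8p).
$$

The distance from $z^\star$ to the same set is at least $d/2$. We first show that

$$
\int_0^1\min\{1,|z-z^\star|\}^2dt\ge\mu^2\qquad\text{for all nonnegative }z\in\mathcal P_p(\mathcal T_h).\tag{4.1}
$$

On elements where $z\le4$ throughout, the integrand is at least $|z-z^\star|^2/16$. On any other element $T$, Markov's inequality $\|z'\|_\infty\le2p^2\|z\|_\infty/|T|$ shows that $z\ge2$ on a subinterval of length $|T|/(4p^2)$. The integral over $T$ is then at least $\|z^\star\|^2_{L^2(T)}/(4p^2)$. Let $v$ equal $z$ on elements of the first kind and $0$ on the others. The left side of (4.1) is at least $\|v-z^\star\|^2_{L^2}/(16p^2)\ge\mu^2$.

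*The instance.* Define $\varphi(y)$, $\chi(y)$ and $\bar z(y,t)$ by the following table, with linear interpolation in $y$ across the two gaps. Here $\mathrm e=\exp(1)$.

| Range | $\varphi$ | $\chi$ | $\bar z$ |
|---|---|---|---|
| $y\le-3/4$ | $-1$ | $\sqrt\mu$ | $\mathrm e$ |
| $-1/4\le y\le1/4$ | $0$ | $0$ | $z^\star(t)$ |
| $y\ge3/4$ | $\mu/4$ | $0$ | $\mathrm e$ |

Let $b:=0$ and

$$
f:=\varphi(y)+|z-\bar z|+16|\dot y|+16\operatorname{dist}(y,\{-1,0,1\}),\qquad
c:=\big(\min\{1,|z-\bar z|\},\ \chi(y)\big).
$$

Then (A.2) and (A.3) hold with absolute constants.

For $0\le\tau<1$, the function $z\mapsto|z-\bar z|-\tau\log z$ has the unique minimizer $\max\{\bar z,\tau\}$. Its minimum is at least $-\tau$, and it is nonnegative when $\bar z=z^\star(t)$.

Say that $x$ lies on branch $j\in\{-1,0,1\}$ if $|y-j|\le1/4$ everywhere. If $x$ lies on no branch, then by continuity $\operatorname{dist}(y,\{-1,0,1\})$ exceeds $1/4$ somewhere. The inequality $\max|u|\le\int_0^1(|u|+|\dot u|)$, applied to this distance, gives $F(x)>3$ and $\Phi(x)>2$.

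On branches $\pm1$, the unique minimizers of $\Phi$ are the constants $x_\pm:=(\pm1,\mathrm e)$, with

$$
\Phi(x_+)=\frac\mu4-\tau,\qquad\Phi(x_-)=-1+\frac\mu{2\omega}-\tau .
$$

On branch $0$ we have $\Phi\ge r/(2\omega)\ge0$.

*The assumptions.* Branch $-1$ is infeasible, and $F\ge\mu/4$ on branch $1$. So $x^\star=(0,z^\star)$ is the unique solution of (DOP), and $F^\star=0$.

If $\tau>\mu/4$, then $\Phi(x_+)<0$, so no minimizer of $\Phi$ lies on branch $0$. If $\tau\le\mu/4$, then $\tau\le z^\star$, so $x^\star$ is the unique minimizer on that branch. In all cases $\Phi$ attains its minimum, and only at points of $\{x_-,x^\star,x_+\}$. Hence (A.4) holds, and (A.5) follows from Lemma 5.

*The lower bound.* Let $x_h$ be an $\epsilon$-solution with $\epsilon\le\mu/8$. If it lay on branch $0$, then (4.1) would give $\Phi(x_h)\ge\mu^2/(2\omega)$. For $\omega\le\mu$ this is at least $\mu/2>\Phi(x_+)+\epsilon$. For $\omega>\mu$ it exceeds $\Phi(x_-)+\epsilon$, which is negative. Both cases are impossible.

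So either $x_h$ lies on branch $-1$ and $r_{\rm feas}\ge\mu$, or $g_{\rm opt}\ge\mu/4$. ∎

**Remark 3.** The instance in Theorem 4 depends on $h$, but its constants do not. This matches Theorem 2, whose bound is uniform over all problems with given constants.

### 4.3. Too Few Quadrature Points

**Proposition 4 (Limits of Fixed Rules).** *In each of the following cases the conclusion of Theorem 3 fails for every choice of nodes and weights:*

1. *for a problem with polynomial data, if $n_q\le n_xp$;*
2. *for a problem with $C^\infty$ data and $n_x=2$, whatever the value of $n_q$.*

*Proof.* Take $n_y=0$, $f=0$ and $b=0$. In both examples $z^\star\equiv\mathbf1$ is optimal.

For case 1, let $c:=\prod_{i=1}^{n_x}(z_i-1)$. Split the node indices into $n_x$ groups $G_i$ of size at most $p$. On every element put

$$
z_i:=1+\tfrac12\prod_{j\in G_i}(\sigma-\sigma_j).
$$

For case 2, let $c:=\chi(z_1)\chi(z_2)$, where $\chi$ is smooth, zero on $(-\infty,1]$ and positive elsewhere. Choose an interval $(\alpha,\beta)\subset[0,1]$ that contains no node. On every element put

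$$
z_1:=1+\tfrac12(\sigma-\alpha),\qquad z_2:=1+\tfrac12(\beta-\sigma).
$$

In both cases $1/2\le z_i\le3/2$ and $r_h=0$, while $r$ is a positive constant independent of $h$. At this point $\Phi_h\le C\tau$, and $\Phi_h\ge-C\tau$ on the whole box. As $\tau\le\omega^2$, the point is $\omega$-optimal for small $h$, although $r_{\rm feas}$ does not tend to zero. ∎

In particular, the $2p$ points per element suggested in [1] do not give this guarantee even for one bilinear constraint.

## 5. Conclusions

Theorems 2 and 4 identify (1.1) as the worst-case rate of PBF for Lipschitz problems. On nested meshes the method attains the full approximation order, which is more than twice the order proved in [1]. On general meshes a loss occurs from $s=3/2$ onwards. It can be caused by a single node that narrowly misses the point where an inequality constraint becomes active.

For analytic data, the same upper bound holds with a fixed quadrature rule. The least number of generic penalty points that works for all such problems lies between $n_xp+1$ and $n_x(p+1)+3$. We have not determined it exactly, and the constant in Theorem 3 is not explicit. Like the theorem of [1], our results concern nearly global minimizers of the discrete problem.

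## Appendix A. Proof of Lemma 4

We use two classical facts; see Bierstone and Milman [16, Sects. 2 and 4].

- *Resolution of singularities* (Hironaka; [16, Cor. 4.9]). Let $G$ be real-analytic on an open set $U\subset\mathbb R^D$ and not identically zero on any component. Then there are a $D$-dimensional analytic manifold $N$ and a proper surjective analytic map $\pi:N\to U$ with the following property. In suitable coordinates centred at any point of $N$, the function $G\circ\pi$ is a monomial times a nowhere vanishing analytic function.
- *Stratification.* The zero set of a real-analytic map is a countable union of analytic submanifolds.

Choose an open set $U\supset\mathcal K$ and an open interval $I\supset[0,1]$ such that $\phi$ is analytic on $U\times I$. The function

$$
G(a):=\int_0^1|\phi(a,\sigma)|^2d\sigma
$$

is analytic on $U$. We discard the components on which $G\equiv0$, since the claim is trivial there, and resolve $G$ on the rest. As $G\ge0$, each point of $N$ is the centre of an open coordinate cube $V$ on which

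$$
G(\pi(u))=u^{2\nu}G_0(u),\qquad G_0>0,
$$

for a multi-index $\nu$.

If $\nu_1>0$, then $\phi(\pi(u),\sigma)$ vanishes for $u_1=0$ and $\sigma\in[0,1]$, hence for all $\sigma\in I$. Its quotient by $u_1$ is therefore analytic. By continuity, the squared $L^2$-norm of the quotient has the same form, with $\nu_1$ lowered by one. Repeating this in every variable gives

$$
\phi(\pi(u),\sigma)=u^\nu\psi(u,\sigma),\qquad\int_0^1|\psi(u,\sigma)|^2d\sigma=G_0(u)>0,\tag{$*$}
$$

with $\psi$ analytic on $V\times I$.

Consider the analytic set

$$
Z:=\{(u,\sigma_1,\dots,\sigma_n)\in V\times I^n:\psi(u,\sigma_j)=0\text{ for all }j\}.
$$

No $\psi(u,\cdot)$ vanishes identically, so the projection $Z\to V$ has discrete fibres. By the constant rank theorem, every submanifold contained in $Z$ has dimension at most $D$. Since $D<n$, stratification shows that the projection of $Z$ to $I^n$ is a null set.

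Cover the compact set $\pi^{-1}(\mathcal K)$ by finitely many compact cubes $V'$, each contained in such a $V$. Let the exceptional set be the union of the projections of the sets $Z\cap(V'\times[0,1]^n)$. It is compact and null.

For nodes outside it, $\max_j|\psi(u,\sigma_j)|$ is continuous and positive on each $V'$, and so is $G_0$. Both have positive minima there, while $\psi$ is bounded on $V'\times[0,1]$. This proves the inequality for $\psi$. Multiplying by $|u^\nu|$ and using $(*)$ proves it for $\phi$.

Finally, on the finitely many cubes $V'$, the functions $\psi(u,\cdot)$ are uniformly Lipschitz and their maximum norms are bounded away from zero. None of them can vanish at all points of a sufficiently dense set of nodes. Such nodes are therefore not exceptional. ∎

## Appendix B. Interpolation of the Objective

We prove (3.8). Let $m:=\lfloor s\rfloor+1\le n_g$ and $u:=f[\tilde x_h^\tau]$. On each element,

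$$
\|u-I_hu\|_{L^\infty(T)}\le Ch^m\|u^{(m)}\|_{L^\infty(T)}.
$$

By the chain rule, $u^{(m)}$ is a finite sum of products. Each consists of a derivative of $f$, which is bounded on the box, and derivatives of the arguments $(\dot{\tilde y},\tilde y,\tilde z,t)$ whose positive orders add up to $m$. By Young's inequality, such a product is bounded by a sum of terms $C|v^{(i)}|^{m/i}$, where $v$ is a component of the arguments and $1\le i\le m$.

The terms belonging to $t$ and to the first derivative of $\tilde y$ are bounded. For $i\ge2$ we have $|\tilde y^{(i)}|^{m/i}\le1+|\dot{\tilde y}^{(i-1)}|^{m/(i-1)}$. The added constants $\lambda_T$ and $\tau$ disappear on differentiation. Hence

$$
r^f(\tilde x_h^\tau)^{1/2}\le Ch^m+C\sum_w\sum_{i=1}^mh^m\Big(\sum_{T\in\mathcal T_h}h\,|q_T^{(i)}|_T^{2m/i}\Big)^{1/2},
$$

where $w$ runs over the components of $\dot y^\star$ and $z^\star$. By Lemma 2 with $j=0$ and $\rho=2m/i$, each summand is at most

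$$
Ch^m\Big(\sum_{l=0}^Kh_l^\beta\Big)^{m/i},\qquad\beta:=s-i-\frac12+\frac i{2m}.
$$

If $\beta\ge0$, this is at most $Ch^m|\log h|^m\le Ch^s$, because $m>s$. If $\beta<0$, it is at most

$$
Ch^{(m/i)(s-1/2)+1/2}.
$$

For $s\ge1/2$ the exponent is at least $s$. For $s<1/2$ we have $m=i=1$, and the exponent equals $s$. ∎

## References

1. M. P. Neuenhofen and E. C. Kerrigan, *Dynamic optimization with convergence guarantees*, arXiv:1810.04059.
2. M. P. Neuenhofen and E. C. Kerrigan, *An integral penalty-barrier direct transcription method for optimal control*, Proc. IEEE Conference on Decision and Control, 2020; arXiv:2009.06217.
3. M. P. Neuenhofen, *Quadratic Integral Penalty Methods for Numerical Trajectory Optimization*, PhD thesis, Imperial College London, 2022; arXiv:2208.09264.
4. R. Courant, *Variational methods for the solution of problems of equilibrium and vibrations*, Bull. Amer. Math. Soc. 49 (1943), 1–23.
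5. A. V. Balakrishnan, *On a new computing technique in optimal control*, SIAM J. Control 6 (1968), 149–173.
6. W. W. Hager, *Multiplier methods for nonlinear optimal control*, SIAM J. Numer. Anal. 27 (1990), 1061–1080.
7. W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao and X.-S. Wang, *Convergence rate for a Gauss collocation method applied to constrained optimal control*, SIAM J. Control Optim. 56 (2018), 1386–1411.
8. T. Pryer and N. Rekatsinas, *Residual minimisation for transport-based optimal control*, arXiv:2610.02499.
9. Y. K. Hu, *Positive and copositive spline approximation in $L_p[0,1]$*, Comput. Math. Appl. 30 (1995), 137–146.
10. Y. K. Hu, K. A. Kopotun and X. M. Yu, *Constrained approximation in Sobolev spaces*, Canad. J. Math. 49 (1997), 74–99.
11. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
12. E. D. Sontag, *For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification*, J. Nonlinear Sci. 12 (2002), 553–583.
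13. G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria, *Analytic inverse problems with finitely many random measurements*, arXiv:2608.14324.
14. P. Grohs and M. Trödler, *Full rank and stable sampling of $\tanh$ networks*, arXiv:2611.25867.
15. S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.
16. E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS 67 (1988), 5–42.
17. B. K. Alpert, *A class of bases in $L^2$ for the sparse representation of integral operators*, SIAM J. Math. Anal. 24 (1993), 246–262.
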